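# Approximating the Cost of Liquid Democracy: Short Paths and Bounded Power

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how cheaply an electorate can be represented when voting and delegating have costs and each voter approves at most $\Delta$ delegates. If delegation paths must have length at most $\ell$, the problem is known to be polynomially solvable for $\Delta\le1$ and NP-complete for $\Delta,\ell\ge2$. We sharpen this dichotomy to an exact approximation threshold by giving a deterministic $\Delta^\ell$-approximation for arbitrary nonnegative costs. For fixed $\Delta,\ell$ with $\Delta^\ell\ge4$, recent hardness results for hypergraph vertex cover imply that no smaller constant is achievable unless P = NP. In the two remaining hard cases, the same holds under the Unique Games Conjecture. For the variant that bounds voting power, we complete the classification by $\Delta$ and $\ell$, and we give approximation algorithms and a lower bound for solutions that may exceed the power bound.

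## 1 Introduction

Liquid Democracy lets an electorate reach a decision while only some of its members study the question. The others pass their votes along chains of trust. This saves effort, but a long chain weakens the link between a voter and her representative, and many merging chains give one person great influence. An organizer who limits either effect must ask more people to vote, and would like to do so cheaply.

Alouf-Heffetz, Janeczko, Lisowski, and Papasotiropoulos (2025) formalized these tasks as **Bounded Max Length** and **Bounded Power**. They proved a dichotomy in the maximum number $\Delta$ of delegates that a voter approves. Both problems are polynomially solvable for $\Delta\le1$. For $\Delta\ge2$, the first is NP-complete for every length bound $\ell\ge2$, and the second for every power bound $\ell\ge4$ (their Theorems 3.5–3.8). They left approximation as a direction for future work.

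Bounded Max Length is a weighted distance-domination problem in a directed graph. Set cover algorithms give the ratios $1+\Delta+\dots+\Delta^\ell$ (Hochbaum, 1982) and $1+\ln n$ for $n$ voters (Chvátal, 1979). To our knowledge, the former is the best earlier guarantee in terms of $\Delta$ and $\ell$. Chlebík and Chlebíková (2008) studied the case $\ell=1$ through its connection to hypergraph vertex cover. Dvořák (2019) rounds the distance-domination linear program in sparse undirected graphs.

Bounded Power has mostly been studied with the casting voters fixed in advance. In that setting, Gölz et al. (2021) obtain logarithmic upper and lower bounds on approximating the maximum power, using the confluent flows of Chen et al. (2007). Dey et al. (2021) prove hardness for power bound 3 and out-degree 3.

### Our Contribution

The main part of this work answers the following question.

> *How close to the minimum cost can an efficient mechanism get while keeping every delegation path short?*

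We achieve the ratio $\Delta^\ell$ (Theorem 3.1). For two approvals per voter, this improves $2^{\ell+1}-1$ to $2^\ell$. A simple reduction and a recent preprint of Karthik and Minzer (2026) show that the ratio is optimal unless P = NP whenever $\Delta^\ell\ge4$ (Theorem 3.4). This covers the entire range of the earlier NP-completeness theorem. The earlier tractable case is the one where $\Delta^\ell=1$.

The algorithm samples voters and then repairs the sample, a classical pattern for dominating sets (Alon and Spencer, 2016). The new ingredients are the sampling probabilities, an individual repair radius for each voter, and an inequality showing that these repairs always suffice.

The second part concerns voting power.

> *Which cost guarantees are possible under a power bound, and what is gained by relaxing it?*

For $\Delta\ge2$, Bounded Power is polynomially solvable if $\ell\le2$. If $\ell\ge3$, it has no finite approximation ratio unless P = NP (Theorem 4.1). By combining known tools, we obtain cost ratio $O(\log\ell)$ with power $O(\ell\log n)$, and cost ratio $O(\log\log\ell)$ with power $O(\ell^2\log n)$ (Theorem 4.2). When $\ell$ is part of the input, a cost ratio of $\Omega(\log\ell)$ is unavoidable even with power $\ell^{2-\varepsilon}$, unless P = NP (Theorem 4.3).

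The Appendix contains full proofs of the results that are only sketched in the main text.

## 2 Model and Definitions

We use the model of Alouf-Heffetz et al. (2025). A *cLD election* $(G(N,E),v,d)$ has a directed graph on $n$ voters, where an edge $(i,j)$ means that $i$ approves $j$ as a delegate. All out-degrees are at most $\Delta$. Voter $i$ has a voting cost $v(i)$ and a delegating cost $d(i)$. These are nonnegative integers written in binary; rational costs can be scaled. *Unit costs* means $v\equiv1$ and $d\equiv0$.

A *solution* $(C,D)$ consists of a set $C$ of *casting voters* and a set $D$ of one outgoing edge for every other voter. We require that following $D$ leads each voter to a member of $C$, her *representative*. The *voting power* of $j\in C$ is the number of voters she represents, including herself. The *cost* of the solution is $\sum_{i\in C}v(i)+\sum_{i\notin C}d(i)$.

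| | **Bounded Max Length / Bounded Power** |
|---|---|
| **Input** | A cLD election and an integer $\ell\ge1$. |
| **Task** | Find a cheapest solution in which every delegation path has at most $\ell$ edges (Bounded Max Length), or every voting power is at most $\ell$ (Bounded Power). |

We write $\mathrm{opt}_\ell$ for the optimal cost of the problem under discussion. The decision version asks whether $\mathrm{opt}_\ell\le\beta$ for a positive integer budget $\beta$.

**Remark 2.1.** Define the *weight* $w(i)=\max\{v(i)-d(i),0\}$, and let $b=\sum_i\min\{v(i),d(i)\}$. A solution costs at least $b+w(C)$, with equality if $C$ contains every voter of weight zero. Making those voters cast increases neither the maximum path length nor the maximum power. Hence $\mathrm{opt}_\ell=b+w^*$, where $w^*$ is the least value of $w(C)$ among solutions respecting the bound $\ell$. To obtain a cost ratio $\rho\ge1$, it therefore suffices to find a solution with $w(C)\le\rho w^*$.

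## 3 Short Delegation Paths

Let $B_r(i)$ be the set of voters reachable from $i$ along at most $r$ edges, including $i$. A set $C$ is the casting set of a solution with paths of length at most $\ell$ exactly when it meets every $B_\ell(i)$. Indeed, given such a set, each other voter can delegate to an out-neighbor closer to $C$. We start with the positive result.

**Theorem 3.1.** *For $\Delta\ge2$ and $\ell\ge1$, Bounded Max Length has a deterministic $\Delta^\ell$-approximation algorithm. Its running time is polynomial even when $\Delta$ and $\ell$ are part of the input.*

The algorithm assigns each voter $j$ a probability $q_j\in[0,1]$ of *not* being sampled. Given these numbers, define
$$\pi_r(u)=\prod_{j\in B_r(u)\setminus\{u\}}q_j,\qquad r(u)=\min\{r\ge0:\ \pi_r(u)\le1-q_u\}.$$
An empty product equals 1, and $r(u)=\infty$ if no radius qualifies. We call $r(u)$ the *repair radius* of $u$. If it is finite, $u$ will cast a ballot whenever nobody in $B_{r(u)}(u)$ is sampled. The following lemma is the core of the analysis.

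**Lemma 3.2.** *Let $\Delta\ge2$, and let $i$ be a voter with $\sum_{j\in B_\ell(i)}(1-q_j^2)\ge\Delta^\ell$. Then some voter $u$ satisfies $\operatorname{dist}(i,u)+r(u)\le\ell$.*

*Proof.* Suppose not. Fix a breadth-first search tree of $B_\ell(i)$ rooted at $i$. For a vertex $u$ of this tree, let $T_u$ be the vertex set of its subtree, and put
$$h(u)=\ell-\operatorname{dist}(i,u),\qquad P_u=\prod_{j\in T_u\setminus\{u\}}q_j,\qquad Q_u=q_uP_u.$$
We have $T_u\subseteq B_{h(u)}(u)$ and, by assumption, $r(u)>h(u)$. Therefore
$$P_u\ge\pi_{h(u)}(u)>1-q_u.\tag{1}$$
Since $P_u\le1$, it follows that $q_u>0$ throughout the tree.

We prove by induction on $h(u)$ that
$$\sigma_u:=\Delta^{h(u)}-\sum_{j\in T_u}(1-q_j^2)\ \ge\ Q_u^2.\tag{2}$$
If $h(u)=0$, then $T_u=\{u\}$ and both sides equal $q_u^2$.

Let $h(u)\ge1$, and let $c_1,\dots,c_m$ be the children of $u$, where $0\le m\le\Delta$. Put $a_t=Q_{c_t}$ for $t\le m$, and $a_t=1$ for $m<t\le\Delta$. These $\Delta\ge2$ numbers lie in $[0,1]$ and have product $P_u$. Thus
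$$\sum_{t=1}^\Delta a_t^2\ge2a_1a_2\ge2P_u.$$
The induction hypothesis now gives
$$\sigma_u=\sum_{t=1}^m\sigma_{c_t}+(\Delta-m)\Delta^{h(u)-1}-(1-q_u^2)\ \ge\ \sum_{t=1}^\Delta a_t^2-1+q_u^2\ \ge\ 2P_u-1+q_u^2.$$
Subtracting $Q_u^2=q_u^2P_u^2$, we obtain
$$\sigma_u-Q_u^2\ \ge\ (1-q_u^2)P_u^2+\bigl(q_u^2-(1-P_u)^2\bigr).$$
The first term is nonnegative. So is the second, because $q_u>1-P_u\ge0$ by (1). This proves (2).

At the root, (2) gives $\sigma_i\ge Q_i^2>0$. The hypothesis of the lemma says that $\sigma_i\le0$, a contradiction. ∎

*Proof of Theorem 3.1.* We may assume $\ell\le n$. Compute an optimal solution $x$ of the linear program
$$\min\sum_jw(j)x_j\quad\text{subject to}\quad\sum_{j\in B_\ell(i)}x_j\ge1\ \ (i\in N),\qquad x\ge0.$$
Its value is at most $w^*$. Put
$$y_j=\min\{1,\Delta^\ell x_j\},\qquad K=2w(N)+1,\qquad q_j=\frac{\lfloor K\sqrt{1-y_j}\rfloor}{K}.$$
The $q_j$ are rational numbers computable in polynomial time, and
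$$y_j\le1-q_j^2\le y_j+2/K.\tag{3}$$
Compute the repair radii. For $X\subseteq N$, define
$$C(X)=X\cup\{u:\ r(u)<\infty\text{ and }B_{r(u)}(u)\cap X=\emptyset\}.$$

*Feasibility.* Fix a voter $i$. We claim that some $u$ has $\operatorname{dist}(i,u)+r(u)\le\ell$. If $y_u=1$ for some $u\in B_\ell(i)$, then $q_u=0$ and $r(u)=0$, so this $u$ works. Otherwise $y_j=\Delta^\ell x_j$ throughout $B_\ell(i)$. Then (3) and the constraint for $i$ give the hypothesis of Lemma 3.2, which proves the claim.

For this $u$, we have $B_{r(u)}(u)\subseteq B_\ell(i)$. Either $X$ meets $B_{r(u)}(u)$, or $u\in C(X)$. Hence $C(X)$ meets $B_\ell(i)$ for *every* choice of $X$.

*Expected weight.* Put each voter $j$ into $X$ independently with probability $1-q_j$. A voter $u$ with finite repair radius is added afterwards with probability $q_u\pi_{r(u)}(u)\le q_u(1-q_u)$. Other voters are never added afterwards. Consequently,
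$$\Pr[u\in C(X)]\le(1-q_u)+q_u(1-q_u)=1-q_u^2.$$
By (3),
$$\mathbb E[w(C(X))]\le\Delta^\ell w^*+2w(N)/K<\Delta^\ell w^*+1.$$

*Derandomization.* Let $\xi_j$ indicate whether $j\in X$. Then
$$w(C(X))=\sum_uw(u)\xi_u+\sum_{u:\,r(u)<\infty}w(u)\prod_{j\in B_{r(u)}(u)}(1-\xi_j).$$
After fixing any of the $\xi_j$, we can compute the conditional expectation of this expression exactly in polynomial time. Fix them one at a time without increasing it. The resulting set has weight less than $\Delta^\ell w^*+1$. Since weights are integers, its weight is at most $\Delta^\ell w^*$. Remark 2.1 completes the proof. ∎

**Example 3.3.** Take three voters with unit costs who all approve one another, so that $\Delta=2$, and let $\ell=1$. The vector $x\equiv1/3$ is optimal. Standard threshold rounding selects all three voters and attains its worst ratio, 3. Ignoring the discretization, our algorithm uses $q_j=q=1/\sqrt3$. All repair radii equal 1, since $q^2\le1-q$. Each voter casts with probability $1-q+q^3\approx0.615<2/3$.

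We now show that the ratio is best possible. A *vertex cover* of a hypergraph is a set of vertices meeting every hyperedge. For fixed $k$ and $\varepsilon>0$, approximating the minimum vertex cover of an unweighted $k$-uniform hypergraph within $k-\varepsilon$ is:

- NP-hard for $k\ge4$ (Karthik and Minzer, 2026, Theorem 1.7 and Remark 1.8);
- NP-hard for all $k\ge2$, assuming the Unique Games Conjecture (Khot and Regev, 2008).

**Theorem 3.4.** *Fix $\Delta\ge2$, $\ell\ge1$, and $\varepsilon>0$, and consider acyclic delegation graphs with unit costs. Bounded Max Length is NP-complete. If $\Delta^\ell\ge4$, it is NP-hard to approximate within $\Delta^\ell-\varepsilon$. Assuming the Unique Games Conjecture, this also holds for $\ell=1$ and $\Delta\in\{2,3\}$.*

*Proof Sketch.* Take a $\Delta^\ell$-uniform hypergraph. Represent each hyperedge by a complete $\Delta$-ary tree of depth $\ell$ whose leaves are its vertices, and let all leaves approve a common sink. The sink is within distance $\ell$ of everyone except the roots. Serving the roots amounts to choosing a vertex cover. ∎

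A proof of the Unique Games Conjecture has been announced (OpenAI, 2026). It would remove the assumption from the last two cases, but we do not rely on it.

## 4 Bounded Voting Power

We first settle the values of $\ell$ left open by Alouf-Heffetz et al. (2025), and strengthen their hardness result to exclude approximation.

**Theorem 4.1.** *Bounded Power is polynomially solvable for $\ell\le2$. For every fixed $\ell\ge3$, it is NP-complete, and deciding whether $\mathrm{opt}_\ell=0$ is NP-hard, even on acyclic graphs with $\Delta=2$. In particular, it then has no finite approximation ratio unless P = NP.*

*Proof Sketch.* For $\ell=2$, solutions correspond to matchings. For $\ell\ge3$, we adapt the hardness construction for graph balancing (Ebenlendr et al., 2014). The same variable gadget is used by Dey et al. (2021). ∎

This motivates allowing more power than $\ell$, while still comparing the cost with $\mathrm{opt}_\ell$. Let $H_\ell=1+\frac12+\dots+\frac1\ell$.

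**Theorem 4.2.** *Given any cLD election and $\ell\ge1$, one can compute in polynomial time:*

*(a) a solution with cost at most $H_\ell\cdot\mathrm{opt}_\ell$ and voting powers at most $(1+\ln n)\ell$;*

*(b) a solution with cost at most $(2+\ln H_\ell)\cdot\mathrm{opt}_\ell$ and voting powers at most $(1+\ln n)(\ell^2+\ell)$.*

*Proof Sketch.* Temporarily allow votes that meet at a voter to leave along different edges. Choosing casting voters then becomes a submodular covering problem, to which Wolsey's (1982) algorithm applies. For (b), a second greedy round finds representatives for the voters chosen in the first. The rounding of Chen et al. (2007) restores a single delegate per voter. ∎

**Theorem 4.3.** *For every $\varepsilon\in(0,1)$ there is $c>0$ such that, unless P = NP, no polynomial-time algorithm, given an election and $\ell$, always finds a solution with cost at most $(1+c\ln\ell)\cdot\mathrm{opt}_\ell$ and voting powers at most $\ell^{2-\varepsilon}$. This holds even for acyclic graphs with $\Delta=2$, unit costs, and $n\le\ell^2$.*

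*Proof Sketch.* We attach many copies of a Set Cover instance to one sink and represent each element by a long path of voters. Even with the relaxed bound, the sink can absorb elements from at most half of the copies. In each remaining copy, the casting voters yield a set cover. ∎

When $n\le\ell^2$, the factor $1+\ln n$ is $O(\log\ell)$. Thus, unless P = NP, the cost ratio in Theorem 4.2(a) is optimal up to a constant factor. By Theorem 4.2(b), the hardness in Theorem 4.3 does not extend to any exponent above 2.

## 5 Conclusion

For fixed $\Delta,\ell\ge2$, the best polynomial-time approximation ratio for Bounded Max Length is exactly $\Delta^\ell$, unless P = NP. Under the same assumption, Bounded Power is tractable exactly when $\Delta\le1$ or $\ell\le2$, and otherwise admits a cost guarantee only if the power bound is relaxed.

The last statement uses voters whose voting cost is zero. With unit costs and a strict power bound, letting everyone vote is an $\ell$-approximation, while Theorem 4.3 gives a lower bound of $\Omega(\log\ell)$. We leave this gap open, as well as the problem of imposing both bounds at once.

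# Appendix

## Missing Proofs from Section 3

### Proof of Theorem 3.4

Put $k=\Delta^\ell$, and take a $k$-uniform hypergraph with minimum vertex cover size $\tau$. Create a sink $s$ and, for each vertex, a *vertex voter* who approves only $s$. For each hyperedge $e$, add a complete $\Delta$-ary tree of depth $\ell$, directed away from its root. Its leaves are the $k$ vertex voters of $e$, and its internal nodes are new voters. Use unit costs. The graph is acyclic and has maximum out-degree $\Delta$.

Let $s$ and the members of a vertex cover cast. Each root is at distance $\ell$ from a member of the cover, and every other voter is within distance $\ell$ of $s$. Hence $\mathrm{opt}_\ell\le\tau+1$.

Conversely, any feasible casting set $C$ contains $s$. It also meets the tree of every hyperedge, because that tree is exactly the ball of radius $\ell$ around its root. Remove $s$ from $C$ and replace each internal tree node by a vertex of its hyperedge. This gives a vertex cover of size at most $|C|-1$.

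Thus $\mathrm{opt}_\ell=\tau+1$. Vertex cover is NP-hard for every $k\ge2$, and membership in NP is clear, so Bounded Max Length is NP-complete.

A $(k-\varepsilon)$-approximation would give a cover of size at most $(k-\varepsilon)(\tau+1)$. This is at most $(k-\varepsilon/2)\tau$ when $\tau\ge2k/\varepsilon$. Smaller optima can be found by exhaustive search. The two hardness results stated before the theorem now apply. ∎

## Missing Proofs from Section 4

### Proof of Theorem 4.1

For $\ell=1$, everyone must cast. For $\ell=2$, the admissible sets $D$ are exactly the sets of vertex-disjoint edges. Using $(i,j)$ saves $v(i)-d(i)$ compared with everyone casting. A maximum-weight matching therefore gives an optimal solution, where we keep the better orientation if both are available.

Fix $\ell\ge3$. We reduce from satisfiability with exactly three literals per clause and exactly two occurrences of each literal, which is NP-complete (Berman et al., 2003). Create the following voters:

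- For each literal and each clause, a sink, together with $\ell-3$ voters who approve only that sink.
- For each variable $z$, a voter $t_z$ who approves the sinks of $z$ and $\neg z$, and a voter $t'_z$ who approves only $t_z$.
- For each occurrence of a literal in a clause, an *occurrence voter* who approves the sinks of that literal and that clause.

Sinks have voting cost 0, all other voters have voting cost 2, and delegating is free. The graph is acyclic with $\Delta=2$. A solution has cost zero exactly when only the sinks cast. Each sink then has room for two voters besides itself and its $\ell-3$ private supporters.

Given a satisfying assignment, send each pair $t_z,t'_z$ to the false literal of $z$. Send occurrences of true literals to their literal sinks, and all other occurrences to their clause sinks. Each sink receives at most two of these voters, so $\mathrm{opt}_\ell=0$.

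Conversely, in a feasible solution of cost zero, each pair $t_z,t'_z$ fills one literal sink. Declare that literal false and its negation true. A clause sink accepts at most two of its three occurrence voters. At least one therefore goes to its literal sink, and that literal must be true. Hence the formula is satisfied.

Taking $\beta=1$ gives NP-completeness. Any algorithm with a finite ratio must return cost zero when $\mathrm{opt}_\ell=0$, and so would decide satisfiability. ∎

### Proof of Theorem 4.2

We use two known results.

- **Wolsey (1982).** Let $f$ be an integer-valued, nondecreasing, submodular set function on $N$ with $f(\emptyset)=0$ and $f(\{j\})\le\ell$ for all $j$. For nonnegative weights, the greedy algorithm finds a set $T$ with $f(T)=f(N)$ whose weight is at most $H_\ell$ times the minimum weight of such a set.
- **Chen et al. (2007).** Suppose a flow routes nonnegative vertex demands to $k$ sinks of a directed graph, and the *congestion* (demand plus inflow) of every vertex is at most $L$. Then one can find in polynomial time such a flow with congestion at most $(1+\ln k)L$ in which every vertex uses at most one outgoing edge.

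Call $A\subseteq N$ *$L$-routable to $T$* if we can choose a path to $T$ from each member of $A$ so that every vertex lies on at most $L$ of the paths. Paths of length zero are allowed.

**Claim 1.** *If $N$ is $L$-routable to $C$, then a solution with casting set $C$ and voting powers at most $(1+\ln n)L$ can be found in polynomial time.*

*Proof.* Find the paths by a maximum flow computation. Stop each at its first vertex in $C$, and delete the edges leaving $C$. The paths form a flow with unit demands and congestion at most $L$. Apply the theorem of Chen et al. Every voter outside $C$ now uses exactly one outgoing edge. Flow strictly increases along consecutive used edges, so they contain no cycle. They therefore form a solution, and the congestion of each sink is its voting power. ∎

Let $f_A(T)$ be the largest size of a subset of $A$ that is $\ell$-routable to $T$. This is a maximum flow value with unit supplies at $A$, vertex capacities $\ell$, and sinks $T$. It is computable in polynomial time and nondecreasing in $T$.

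It is also submodular in $T$. To see this, split vertices to turn vertex capacities into edge capacities, and take the sink sides of minimum cuts for $T$ and $T'$. Their union and intersection are sink sides of cuts for $T\cup T'$ and $T\cap T'$, and cut capacity is submodular.

Let $C^*$ be the casting set of a solution with powers at most $\ell$ and weight $w^*$. Its delegation paths show that $f_A(C^*)=|A|$ for every $A$.

*(a)* We have $f_N(\{j\})\le\ell$ and $f_N(N)=f_N(C^*)=n$. Wolsey's algorithm returns a set $T$ with $w(T)\le H_\ell w^*$ to which $N$ is $\ell$-routable. Apply Claim 1 and Remark 2.1.

*(b)* Keep this set $T$. If $w^*=0$, part (a) already has optimal cost, so assume $w^*>0$. Let $g(U)$ be the largest weight of a subset of $T$ that is $\ell$-routable to $U$. For fixed $U$, these subsets are the independent sets of a gammoid (see Schrijver, 2003). The matroid greedy algorithm therefore computes $g(U)$ and gives
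$$g(U)=\sum_{t\ge1}f_{\{j\in T:\,w(j)\ge t\}}(U).$$
Thus $g$ is nondecreasing and submodular, and $g(C^*)=w(T)$. Write $R(U)=w(T)-g(U)$.

Guess the largest weight of a member of $C^*$, and allow only voters of at most that weight into $U$. Start with all voters of weight zero. While a positive gain is possible, add an allowed voter maximizing the gain in $g$ per unit weight.

For the correct guess, submodularity shows that the gains of the members of $C^*\setminus U$ sum to at least $R(U)$. Their total weight is at most $w^*$. Adding the chosen voter $j$ therefore multiplies $R$ by at most $1-w(j)/w^*$. At every stage,
$$R(U)\le w(T)e^{-w(U)/w^*}.$$
As long as $R(U)>w^*$, this implies $w(U)<w^*\ln H_\ell$. Each added voter weighs at most $w^*$. So the first stage with $R(U)\le w^*$ satisfies
$$w(U)+R(U)\le(2+\ln H_\ell)w^*.$$
The algorithm tries all guesses and all stages, and keeps the set $U$ minimizing the left-hand side.

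Let $A\subseteq T$ attain $g(U)$, and put $C=U\cup(T\setminus A)$. Then $w(C)\le w(U)+R(U)$. Take the paths from $N$ to $T$, and extend each one ending at a member of $A$ along that member's path to $U$. At most $\ell$ original paths end at any member of $A$, so every vertex lies on at most $\ell+\ell^2$ of the resulting walks. Shortening the walks to paths shows that $N$ is $(\ell^2+\ell)$-routable to $C$. Apply Claim 1 and Remark 2.1. ∎

### Proof of Theorem 4.3

Take a Set Cover instance with $p\ge1$ elements, $m\ge1$ sets, and optimum $\tau$, and put $M=p+m$. There is a constant $\gamma>0$ for which finding a cover of size at most $\gamma\tau\ln M$ is NP-hard on large instances (Raz and Safra, 1997). Set
$$a=\lceil5/\varepsilon\rceil,\qquad W=M^a,\qquad\ell=WM^2.$$
Since $(a+2)(2-\varepsilon)\le2a-1$ and $M\ge2$, we have $\ell^{2-\varepsilon}\le W^2/2$.

Create a sink $s$ and $W$ disjoint *blocks*, each containing the following voters:

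- For each set, a *set voter* who approves only $s$.
- For each element $e$ lying in $m_e$ sets, a directed path of $W+m_e$ voters. Its last $m_e$ voters are *selectors*. Each selector also approves the set voter, in the same block, of a different set containing $e$.

Use unit costs. The graph is acyclic, has out-degrees at most 2, and satisfies
$$n\le1+W(m+pW+pm)\le W^2(1+p)(1+m)\le\ell^2.$$

First, let $s$ and the copies of an optimal cover cast. On each element path, choose a selector whose set is in the cover. Earlier voters delegate along the path. The chosen selector and all later ones delegate to their set voters. Set voters outside the cover delegate to $s$. A casting set voter has power at most $1+p(W+m)\le\ell$, and $s$ has power at most $1+W(m+pm)\le\ell$. Hence
$$\mathrm{opt}_\ell\le W\tau+1\le2W\tau.$$

Now take any solution $(C,D)$ with powers at most $\ell^{2-\varepsilon}$. Call a block *spoiled* if $s$ represents the first voter of one of its element paths. In that case $s$ represents the first $W$ voters of that path. So at most $W/2$ blocks are spoiled, and some unspoiled block contains at most $2|C|/W$ casting voters.

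In this block, the first voter of the path of each element $e$ is represented either on that path or by the set voter of a set containing $e$. Take the sets of the block's casting set voters. For each casting voter on an element path, add one set containing that element. This yields a cover of size at most $2|C|/W$.

Put $c=\gamma/(8(a+2))$. If $|C|\le(1+c\ln\ell)\,\mathrm{opt}_\ell$, the cover has size at most
$$4\bigl(1+c(a+2)\ln M\bigr)\tau=\Bigl(4+\frac\gamma2\ln M\Bigr)\tau.$$
For all sufficiently large $M$, this is at most $\gamma\tau\ln M$. An algorithm as in the statement would therefore imply P = NP. ∎
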